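# Screening Lotteries and the Dominance of Conditional Cooperation without Inheritance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional cooperators and non-cooperators in a continuous population play a sequential prisoner's dilemma under incomplete information. An entry fee is known to let the conditional cooperators take over when membership is inheritable. We ask whether an institution that observes neither types, actions nor ancestry can do the same. It can, if it may run lotteries and withhold some positive amount per head, however small, and if payoffs are large enough to cover its charges. In the equilibrium that we construct, conditional cooperators dominate with probability one, although non-cooperators earn more in expectation in every generation. This holds for arbitrary expected-utility attitudes to risk. For risk-neutral agents we also give matching bounds over all anonymous mechanisms. Under an exactly balanced budget, the best probability that rare cooperators dominate is of the order of their initial share. With a surplus, we find the least expected time and cost of their spread, to leading order.

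## 1 Introduction

Many people cooperate only when they expect cooperation in return (Fischbacher et al., 2001). The indirect evolutionary approach of Güth and Yaari (1992) has difficulty explaining this when preferences are hidden. A materialist can imitate a conditional cooperator up to the moment of defection, so she earns at least as much. Versions of this argument appear in Güth and Kliemt (1998), Ely and Yilankaya (2001), Ok and Vega-Redondo (2001) and Dekel et al. (2007). Ao and Wu (2026) find that it also applies when agents can adopt an observable commitment device.

Holdahl and Wu (2023) propose an institutional remedy. An entry fee keeps non-cooperators out of a special zone, and the children of members pay a reduced fee. Conditional cooperators prevail when the reduction and their psychological benefit are large, and they die out when the reduction is small. Inheritance matters because ancestry is the one thing that a non-cooperator cannot imitate.

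This paper asks whether inheritance is necessary. We require the institution to treat all newborns alike, so that the imitation argument holds in every generation. We show that conditional cooperators can nevertheless be made to dominate with probability one. The institution attaches the same lottery to applying for the zone and to staying out, but correlates the draws differently. An agent cares only about the distribution of her own draw, so screening is undisturbed whatever her attitude to risk. Selection, however, responds to the correlation. The institution needs some power to tax without refunding, but this power may be arbitrarily small and is used in only finitely many generations. We assume that payoffs cover the charges and, like Holdahl and Wu, that agents play the equilibrium the institution intends.

We then determine the limits of anonymous institutions under the risk-neutral preferences of Holdahl and Wu. Without aggregate randomness, the share of conditional cooperators never rises. With a budget that balances in every state, the best probability that rare cooperators dominate is of the order of their initial share. With a surplus, we compute the least expected time and cost of their spread to leading order, and our schemes approach it. Finally, we find the threshold on the temptation to defect above which segregating the types in every generation fails.

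The underlying evolutionary force is classical. Populations grow at the geometric mean of their aggregate shocks (Lewontin and Cohen, 1969). Robson (1996) shows that selection therefore ranks idiosyncratic and aggregate lotteries differently and can violate stochastic dominance; see also Heller and Nehama (2023). Exogenous noise can likewise overturn dominance in games if it is large relative to the payoff gap (Fudenberg and Harris, 1992; Imhof, 2005; Mertikopoulos and Viossat, 2016), and it can favor cooperation (Assaf et al., 2013; Wang et al., 2023). In those models nature decides which strategy bears which noise. Here the noise must be financed from the game, and privately informed agents must select into it. Our route also differs from Alger and Weibull (2013), who take assortative matching as given, and from Wang and Wu (2026), whose successful types under incomplete information care about their partner's type. We know of no earlier result in which an anonymous mechanism drives out expected-payoff maximizers almost surely.

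Section 2 describes the model. Section 3 begins with two negative benchmarks and then constructs and evaluates the lotteries. Section 4 discusses limitations. The proofs are in the Appendix.

## 2 The Model

### 2.1 Basic Setup

The game and the preferences are those of Holdahl and Wu (2023). A continuum of agents is paired to play a sequential prisoner's dilemma. Player 1 chooses $C$ or $D$, and player 2 observes this choice and replies. The game payoffs are
$$T=\pi(D,C)\;>\;R=\pi(C,C)\;>\;P=\pi(D,D)\;>\;S=\pi(C,D).$$
Write $d=T-R$ for the temptation to defect. An agent's *material payoff* is her game payoff plus any transfer from the institution.

A $\tau$-type agent, or non-cooperator, maximizes her expected material payoff. A $\theta$-type agent, or conditional cooperator, also receives a psychological benefit $\alpha>d$ from the outcome $(C,C)$. As player 2, therefore, a $\theta$-type copies player 1 and a $\tau$-type defects. As player 1, neither type chooses $C$ unless her partner is a $\theta$-type with probability at least
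$$\Delta_\theta=\frac{P-S}{R+\alpha-S}.$$
We use these *baseline preferences* unless we say otherwise.

### 2.2 The Institution

**Definition 1.** An ***anonymous scheme*** consists of the following procedure and a perfect Bayesian equilibrium of it.

1. Each agent sends a message from a finite set.
2. The institution makes one *common draw* and any number of idiosyncratic draws. Using only these draws and the messages, it pairs the agents, assigns roles, sends private signals and fixes transfers. Agents who send the same message are treated symmetrically.
3. The pairs play the game. Transfers do not depend on their actions.

As usual, a single agent does not affect aggregates, and the law of large numbers holds conditional on the common draw. The special zone of Holdahl and Wu without the discount for descendants is an anonymous scheme, and so is uniform random matching.

Let $s$ be the share of $\theta$-types, and let $F_\theta$ and $F_\tau$ be the average material payoffs of the two types. Let $Y$ be the average game payoff in the population, and put
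$$W=sF_\theta+(1-s)F_\tau,\qquad B=Y-W.$$
Thus $B$ is the budget surplus per head, which does not contribute to reproduction. All of these averages are functions of the common draw.

**Definition 2.** Given a ***slack*** $\sigma\ge0$, a scheme is ***feasible*** if $F_\theta>0$, $F_\tau>0$ and $0\le B\le\sigma$ for every common draw.

The institution can never run a deficit, and $\sigma=0$ means exact budget balance. Throughout, we assume that payoffs are large enough to cover the charges:
$$S>\sigma,\qquad P>d+\sigma. \tag{1}$$
Every prisoner's dilemma satisfies (1) once a large enough background fitness is added to its payoffs.

### 2.3 Evolution

The amounts of the two types start at $x_0,y_0>0$ and follow
$$x_{t+1}=x_tF_{\theta,t},\qquad y_{t+1}=y_tF_{\tau,t}.$$
Hence $s_t=x_t/(x_t+y_t)$ satisfies $s_{t+1}=s_tF_{\theta,t}/W_t$. A *policy* chooses a feasible anonymous scheme in each generation, as a function of $s_0$ and the past common draws. We say that $\theta$-type *dominates* if $x_t/y_t\to\infty$.

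## 3 Analysis

### 3.1 Deterministic Schemes and Balanced Budgets

For a given scheme, let $q$ be the probability that a $\theta$-type agent is player 2 and observes $C$. Put $A=2(T-S)/\Delta_\theta$.

**Lemma 1.** *Every anonymous scheme satisfies*
$$\mathbb E[F_\tau-F_\theta]\ge dq,\qquad \mathbb E|Y-P|\le Asq .$$

The first inequality is the imitation argument. The second says that output departs from $P$ only to the extent that conditional cooperators are trusted. The institution can therefore make output random, but only by conceding an advantage to the non-cooperators.

**Proposition 1.**

1. *Under a policy that makes no common draws, $s_t$ is nonincreasing.*
2. *Let $\sigma=0$. There is a constant $K$, depending only on the game and $\alpha$, such that every policy satisfies*
$$\Pr(\theta\text{-type dominates})\le 1-(1-s_0)^K\le Ks_0 .$$
3. *Let $\sigma=0$. There is a constant $K'>0$, depending only on the game, such that for every $s_0\le 1/2$ some policy makes $\theta$-type dominate with probability at least $K's_0$.*

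A balanced budget lets the institution gamble on the conditional cooperators. It cannot ensure their success from any initial state.

### 3.2 Screening Lotteries

Now let $\sigma>0$. We use two schemes. In both, agents decide whether to apply to a special zone, and admitted agents pay the fee $\delta=T-P$. Matching is uniform inside the zone and uniform outside it. The two roles are equally likely, and applications are confidential.

**The levy scheme** has parameters $b\in(0,\sigma)$ and $\varepsilon\in(0,1)$ with $b+\varepsilon\delta\le\sigma$.

- Each applicant is admitted with probability $\varepsilon$.
- Independently of admission and matching, every agent pays a levy $\sigma$ with probability $b/\sigma$.
- The levy is drawn separately for each applicant, but once for all non-applicants.
- The institution keeps the proceeds.

**The raffle scheme** has a parameter $J\ge\delta$. All applicants are admitted. The revenue is returned as prizes of size $J$ to a fraction $k=s\delta/J\le s$ of the population. Put $\phi=\max\{k,1-s\}$.

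- With probability $1-\phi$, all prizes go to members.
- With probability $\phi$, a mass $\min\{k,1-s\}$ of prizes goes to non-members and the remainder goes to members.

Winners are chosen uniformly within each group. This choice of $\phi$ gives every agent the same probability $k$ of winning.

These schemes do not rely on risk neutrality. Say that the population has *general preferences* if it consists of finitely many types $i$, each maximizing
$$\mathbb E\,u_i\big(\text{material payoff}+\alpha_i\mathbf 1\{(C,C)\}\big),$$
where $u_i:\mathbb R\to\mathbb R$ is strictly increasing, $\alpha_i\ge0$ and $\alpha_i\ne d$. We then write $\theta$ for the class of types with $\alpha_i>d$, and $\tau$ for the rest. Fix $\Delta\in(0,1)$ such that
$$\Delta\, u_i(R+\alpha_i-\ell)+(1-\Delta)\,u_i(S-\ell)\le u_i(P-\ell)\quad\text{for all }i\text{ and }\ell\in\{0,\sigma\}. \tag{2}$$
Every sufficiently small $\Delta$ qualifies. Under baseline preferences one can take $\Delta=\Delta_\theta$.

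**Lemma 2.** *Under general preferences, consider the levy scheme with $s<\Delta$, or the raffle scheme with any $s\in(0,1)$. There is an equilibrium in which conditional cooperators strictly prefer to apply and non-cooperators strictly prefer not to. The outcome is $(C,C)$ in the zone and $(D,D)$ outside it. The scheme is feasible, and the raffle has $B=0$. The material payoff of a non-cooperator strictly first-order stochastically dominates that of a conditional cooperator.*

The *levy–raffle policy* uses the levy when $s_t<\Delta$ and the raffle otherwise. Our main result is that it defeats the non-cooperators despite the last sentence of Lemma 2.

**Proposition 2.** *Let $\sigma>0$ satisfy (1), and allow general preferences. There are $b$, $\varepsilon$ and $J$, depending only on the game payoffs and $\sigma$, such that under the levy–raffle policy $\theta$-type dominates with probability one from every $s_0\in(0,1)$. With probability one, the levy is used in only finitely many generations.*

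To see why the levy works, define
$$L=\frac{\sigma}{\log P-\log(P-\sigma)},\qquad h(b)=\log\Big(1-\frac bP\Big)+\frac bL .$$
Here $L\in(P-\sigma,P)$ is the logarithmic mean of $P-\sigma$ and $P$. The function $h$ is strictly concave and vanishes at $0$ and $\sigma$, so it is positive in between.

The applicants' levies average out, which gives $F_\theta=P-b-\varepsilon d$. The non-applicants' levies do not, which gives $\mathbb E\log F_\tau=\log P-b/L$. Hence
$$\mathbb E\log\frac{F_\theta}{F_\tau}=\gamma(b,\varepsilon):=\log\Big(1-\frac{b+\varepsilon d}{P}\Big)+\frac bL . \tag{3}$$
This tends to $h(b)>0$ as $\varepsilon\to0$. A small chance of admission is enough to sort the types, and it makes the cost of sorting as small as we like.

The levy works only while conditional cooperators are too rare to be trusted outside the zone. The raffle takes over from there. It gives each agent an expected refund of $s\delta$, like the even redistribution in Holdahl and Wu. When $J$ is large and non-members are few, however, they collect their part of the refund in rare generations. In all other generations the two types grow at the complete-information rates $R$ and $P$. At intermediate shares the conditional cooperators may lose ground, but the levy brings them back until an attempt succeeds.

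### 3.3 The Optimal Speed and Cost

Could another anonymous mechanism do better? Fix a target share $s^*\in(0,1)$, and let $N$ be the first generation with $s_t\ge s^*$. Give weight $\beta\ge0$ to withheld resources relative to delay, and define
$$V(s_0)=\inf_{\text{policies}}\ \mathbb E\sum_{t<N}(1+\beta B_t).$$

**Proposition 3.** *Let $\sigma>0$, with baseline preferences. Then*
$$\lim_{s_0\to0}\frac{V(s_0)}{\log(1/s_0)}=m:=\min_{0<b<\sigma}\frac{1+\beta b}{h(b)} .$$
*The limit is the same if the infimum is restricted to levy–raffle policies under which $\theta$-type dominates with probability one. In particular, the least expected time to reach $s^*$ is $(1+o(1))\log(1/s_0)/v$, where*
$$v=\max_b h(b)=\frac PL-1-\log\frac PL .$$

The constant $m$ does not depend on $T$, $R$, $S$ or $\alpha$. To leading order, the severity of the dilemma has no effect on how fast rare cooperators can be spread.

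The number $\exp(v)$ is the ratio of Specht (1960): the largest ratio of the arithmetic to the geometric mean for a random variable in $[P-\sigma,P]$. For small slack, $v\sim\sigma^2/(8P^2)$, so halving the slack roughly quadruples the time. If $(T,R,P,S)=(5,4,3,2)$ and $\sigma=1$, the leading term is about $49\log(1/s_0)$ generations.

### 3.4 Open Admission

The levy scheme rations admission, whereas the zone of Holdahl and Wu admits everyone who pays. Call a policy *segregating* if, in every generation, all $\theta$-types send one message and all $\tau$-types another, and senders of the same message are paired with equally likely roles.

**Proposition 4.** *Let $\sigma>0$, with baseline preferences.*

1. *If $T-R<2Lv$, some segregating policy makes $\theta$-type dominate with probability one from every $s_0\in(0,1)$.*
2. *If $T-R>2Lv$, there are $\kappa>0$ and $\bar s\in(0,1)$ such that, under every segregating policy, $\theta$-type dominates with probability at most $(s_0/\bar s)^\kappa$.*

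For small slack, $2Lv\sim\sigma^2/(4P)$. A weak institution that always segregates can thus overcome only a small temptation. In the numerical example, $2Lv\approx0.10$ while $T-R=1$. Proposition 2 holds for arbitrarily small slack because the institution may turn applicants away.

## 4 Conclusion

Inheritance is not necessary for screening to spread conditional cooperation. Anonymity guarantees the non-cooperators at least as high an expected payoff, but it leaves the institution free to choose how payoffs are correlated. Exact budget balance turns out to be a knife edge. Any positive slack raises the best probability of dominance from the order of $s_0$ to one.

The result has three limitations. First, the levy lowers current welfare, so it calls for an institution that cares about later generations, unlike the short-sighted one of Holdahl and Wu. The raffle also imposes lasting risk on individuals. Second, the share of conditional cooperators can become very small before it recovers, which would risk extinction in a finite population.

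Third, our agents do not care about relative payoffs. Consider a non-cooperator who maximizes the expectation of her material payoff divided by $W$, the criterion studied by Grafen (1999) and Curry (2001). She can imitate anyone, so this expectation is at least one. Her type's share is then a bounded submartingale, and no anonymous policy eliminates it with probability one. How well an institution can do against such types remains open.

## References

I. Alger and J. W. Weibull. Homo moralis: Preference evolution under incomplete information and assortative matching. *Econometrica*, 81:2269–2302, 2013.

W. Ao and J. Wu. Moral AI and the erosion of its own demand. arXiv:2611.25213, 2026.

M. Assaf, M. Mobilia, and E. Roberts. Cooperation dilemma in finite populations under fluctuating environments. *Physical Review Letters*, 111:238101, 2013.

P. A. Curry. Decision making under uncertainty and the evolution of interdependent preferences. *Journal of Economic Theory*, 98:357–369, 2001.

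E. Dekel, J. C. Ely, and O. Yilankaya. Evolution of preferences. *Review of Economic Studies*, 74:685–704, 2007.

J. C. Ely and O. Yilankaya. Nash equilibrium and the evolution of preferences. *Journal of Economic Theory*, 97:255–272, 2001.

U. Fischbacher, S. Gächter, and E. Fehr. Are people conditionally cooperative? Evidence from a public goods experiment. *Economics Letters*, 71:397–404, 2001.

D. Fudenberg and C. Harris. Evolutionary dynamics with aggregate shocks. *Journal of Economic Theory*, 57:420–441, 1992.

A. Grafen. Formal Darwinism, the individual-as-maximizing-agent analogy and bet-hedging. *Proceedings of the Royal Society B*, 266:799–803, 1999.

W. Güth and H. Kliemt. The indirect evolutionary approach: Bridging the gap between rationality and adaptation. *Rationality and Society*, 10:377–399, 1998.

W. Güth and M. Yaari. An evolutionary approach to explaining reciprocal behavior in a simple strategic game. In U. Witt, editor, *Explaining Process and Change: Approaches to Evolutionary Economics*. University of Michigan Press, 1992.

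Y. Heller and I. Nehama. Evolutionary foundation for heterogeneity in risk aversion. *Journal of Economic Theory*, 208:105617, 2023.

E. Holdahl and J. Wu. Institutional screening and the sustainability of conditional cooperation. arXiv:2311.02813, 2023.

L. A. Imhof. The long-run behavior of the stochastic replicator dynamics. *Annals of Applied Probability*, 15:1019–1045, 2005.

R. C. Lewontin and D. Cohen. On population growth in a randomly varying environment. *Proceedings of the National Academy of Sciences*, 62:1056–1060, 1969.

P. Mertikopoulos and Y. Viossat. Imitation dynamics with payoff shocks. *International Journal of Game Theory*, 45:291–320, 2016.

E. A. Ok and F. Vega-Redondo. On the evolution of individualistic preferences: An incomplete information scenario. *Journal of Economic Theory*, 97:231–254, 2001.

A. J. Robson. A biological basis for expected and non-expected utility. *Journal of Economic Theory*, 68:397–424, 1996.

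W. Specht. Zur Theorie der elementaren Mittel. *Mathematische Zeitschrift*, 74:91–98, 1960.

G. Wang, Q. Su, L. Wang, and J. B. Plotkin. Reproductive variance can drive behavioral dynamics. *Proceedings of the National Academy of Sciences*, 120:e2218218120, 2023.

Z. Wang and J. Wu. Preference evolution under partner choice. arXiv:2304.11504, version of August 2026.

## Appendix: Proofs

We write $\mathbb E_t$ and $\Pr_t$ for conditioning on the history before generation $t$.

**Proof of Lemma 1:** Suppose that a $\tau$-type copies the $\theta$-types' choice of message and their behavior as player 1, but always defects as player 2. By anonymity, she faces the same joint distribution of partner, role, signals and transfer as a $\theta$-type. Her material payoff differs only when she is player 2 and observes $C$, and then it is higher by $d$. This deviation yields $\mathbb EF_\theta+dq$, which cannot exceed her equilibrium payoff $\mathbb EF_\tau$.

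Let $n$ be the mass of pairs, per head of population, in which player 1 chooses $C$. The expected mass of such pairs with a $\theta$-type player 2 is $sq$. Whenever player 1 chooses $C$, her posterior probability of facing a $\theta$-type is at least $\Delta_\theta$, because transfers are additive and independent of actions. Iterated expectations give $sq\ge\Delta_\theta\mathbb En$. Every other pair earns exactly $2P$ in the game, so $|Y-P|\le2(T-S)n$. Taking expectations proves the second inequality. *Q.E.D.*

**Proof of Proposition 1:** (1) Without a common draw, $F_\theta$ and $F_\tau$ are constants. Lemma 1 gives $F_\theta\le F_\tau$.

(2) Put $c=d/A\in(0,1/2)$ and $K=2T/(Sc)>2$. We claim that, for all $\rho\ge0$ and $W\in[S,T]$,
$$\frac PK(\rho^K-1)\ \ge\ W(\rho-1)-c|W-P|. \tag{4}$$

- If $|\rho-1|\le c$, convexity bounds the left side below by $P(\rho-1)=W(\rho-1)-(W-P)(\rho-1)$. This is at least the right side.
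- If $\rho<1-c$, the left side is at least $-P/K\ge-Sc$, and the right side is at most $-Sc$.
- If $\rho>1+c$, Taylor's theorem bounds the left side below by $P(\rho-1)\big(1+(K-1)c/2\big)$. Since $Kc/2=T/S$, this is at least $T(\rho-1)$, which is at least the right side.

When $\sigma=0$, we have $W=Y\in[S,T]$. Take $\rho=F_\tau/W=(1-s_{t+1})/(1-s_t)$. By Lemma 1,
$$\mathbb E_t[W(\rho-1)]=s_t\,\mathbb E_t[F_\tau-F_\theta]\ge s_tdq\ge c\,\mathbb E_t|W-P| .$$
Thus (4) gives $\mathbb E_t\rho^K\ge1$, and $(1-s_t)^K$ is a submartingale with values in $[0,1]$. It converges almost surely, and its limit has expectation at least $(1-s_0)^K$. The limit is zero when $\theta$-type dominates. That event therefore has probability at most $1-(1-s_0)^K$.

(3) In generation 0, segregate the types, so that $Y=P+s_0(R-P)$. Put
$$c_0=1-\frac dP,\qquad \mu=s_0\Big(1-\frac{(1-s_0)d}{Y}\Big)\in[c_0s_0,\,s_0).$$
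Let the common draw set $s_1=1/2$ with probability $c_0s_0$, and otherwise
$$s_1=\frac{\mu-c_0s_0/2}{1-c_0s_0}\in(0,1/2).$$
Then $\mathbb Es_1=\mu$. Choose transfers, depending only on the message and this draw, so that $F_\theta=Ys_1/s_0$ and $F_\tau=Y(1-s_1)/(1-s_0)$. The budget balances and $\mathbb E[F_\tau-F_\theta]=d$. By switching messages, a $\tau$-type would lose $d/2$ and a $\theta$-type would lose $\alpha-d$. Segregation is therefore an equilibrium.

From then on, whenever $s_t\ge1/2$, use the raffle with $J=\delta s_t/(1-s_t)$, for which $k=\phi=1-s_t$. Otherwise match at random. By Lemma 2, whose proof for the raffle does not use $\sigma>0$, this is feasible. With probability $s_t$ the members receive all prizes, and the odds $x_t/y_t$ are multiplied by $R/P$. Starting from $s_1=1/2$, this happens forever with probability
$$c_1=\prod_{j\ge0}\big(1+(P/R)^j\big)^{-1}>0 .$$
Take $K'=c_0c_1$. *Q.E.D.*

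**Proof of Lemma 2:** Suppose that exactly the conditional cooperators apply. Each $u_i$ is increasing and transfers do not depend on actions. Hence player 2 answers $D$ with $D$, and answers $C$ with $C$ if and only if $\alpha_i>d$. In the zone, player 1 therefore chooses $C$ whatever her type.

Outside the zone, the share of conditional cooperators is zero under the raffle. Under the levy it is $(1-\varepsilon)s/(1-\varepsilon s)<\Delta$, and an agent's partner is independent of her levy. By (2), player 1 chooses $D$ in both cases.

Let $\xi$ be an agent's lottery payment. Under the levy, $\xi=-\sigma$ with probability $b/\sigma$ and is zero otherwise, whichever message she sends. Under the raffle, a non-member wins with probability
$$\frac{\max\{k,1-s\}\min\{k,1-s\}}{1-s}=k .$$
The total mass of prizes is $k$, so a member also wins with probability $k$. In both schemes, then, the law of $\xi$ does not depend on the message.

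The argument of $u_i$ is $P+\xi$ for an agent who does not apply or is rejected. For an admitted agent it is $P+\xi+\chi$, where $\chi=\alpha_i-d$ as player 1 and $\chi=\max\{\alpha_i-d,0\}$ as player 2. Applying thus strictly improves the distribution of this argument, in the first-order sense, if $\alpha_i>d$. It strictly worsens it if $\alpha_i<d$. This establishes the equilibrium.

A non-cooperator's material payoff is $P+\xi$. A conditional cooperator's is $P+\xi-d\,\mathbf 1\{\text{admitted}\}$. This proves the stochastic dominance, and by (1) all these payoffs are positive. The raffle pays out $kJ=s\delta$, so $B=0$. Under the levy,
$$B=s(b+\varepsilon\delta)+(1-s)\,\sigma\,\mathbf 1\{\text{non-applicants pay}\}\in[0,\sigma]. \tag{5}$$
*Q.E.D.*

The remaining proofs use a drift criterion of the standard Foster–Lyapunov kind.

**Lemma 3.** *Let $(z_t)$ be an adapted real process with $z_0$ fixed and $|z_{t+1}-z_t|\le H$. Let $a\le a'$ and $\gamma,\gamma',\zeta,\eta>0$. Suppose that*

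- *$\mathbb E_t[z_{t+1}-z_t]\ge\gamma$ when $z_t<a$;*
- *$\Pr_t(z_{t+1}-z_t\ge\zeta)\ge\eta$ when $a\le z_t\le a'$;*
- *$\mathbb E_t[z_{t+1}-z_t]\ge\gamma'$ when $z_t>a'$.*

*Then $z_t\to\infty$ almost surely. For $z^*>z_0$, the first time $N$ with $z_t\ge z^*$ satisfies $\mathbb EN\le(c^*-z_0)/\gamma$, where $c^*$ does not depend on $z_0$.*

**Proof of Lemma 3:** Choose $\lambda>0$ with $\eta\exp(\lambda\zeta)\ge2$. Then choose $Q\ge H+\gamma$ with $Q\lambda\gamma'\ge\gamma$. Let $\psi(z)=Q\exp(\lambda(z-a))$ for $z\le a'+\zeta$, and continue $\psi$ along its tangent beyond that point. The function $f(z)=z+\psi(z)$ is convex and Lipschitz. It has $f'\ge1$ everywhere and $f'\ge Q\lambda$ on $[a,\infty)$.

If $z_t<a$ or $z_t>a'$, convexity gives
$$\mathbb E_tf(z_{t+1})-f(z_t)\ge f'(z_t)\,\mathbb E_t[z_{t+1}-z_t]\ge\gamma .$$
If $z_t\in[a,a']$, then $\mathbb E_t\psi(z_{t+1})\ge\eta\,\psi(z_t+\zeta)\ge2\psi(z_t)$, so
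$$\mathbb E_tf(z_{t+1})-f(z_t)\ge-H+\psi(z_t)\ge\gamma .$$

Hence $f(z_t)$ is at least $\gamma t$ plus a martingale with bounded increments. Such a martingale is $o(t)$ almost surely, so $z_t\to\infty$. Optional stopping gives
$$\gamma\,\mathbb E[N\wedge t]\le\mathbb Ef(z_{N\wedge t})-f(z_0)\le f(z^*+H)-z_0 .$$
Let $t\to\infty$ and take $c^*=f(z^*+H)$. *Q.E.D.*

**Proof of Proposition 2:** Fix any $b\in(0,\sigma)$. Take $\varepsilon\in(0,1)$ small enough that $b+\varepsilon\delta\le\sigma$ and $\gamma:=\gamma(b,\varepsilon)>0$. Take $J>\delta$ large enough that
$$\gamma':=\Big(1-\frac\delta J\Big)\log\frac RP-\frac\delta J\log\frac{P+J}{P-d}>0 .$$
By Lemma 2, all types within a class have the same average payoff. Thus $z_t=\log(x_t/y_t)$ has increments $\log(F_\theta/F_\tau)$. These are bounded, since both averages lie in $[P-d-\sigma,\,P+J]$.

Let $a$ and $a'$ be the log-odds of $\Delta$ and of $\max\{\Delta,1-\delta/J\}$. We check the three conditions of Lemma 3.

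i) If $z_t<a$, the levy is used, and the expected increment is $\gamma$ by (3).

ii) If $z_t\ge a$, the raffle is used. All prizes go to members with probability
$$1-\phi=\min\{s_t,1-k\}\ge\eta:=\min\{\Delta,\,1-\delta/J\}.$$
In that event $F_\theta=R-\delta+kJ/s_t=R$ and $F_\tau=P$, so the increment is $\zeta:=\log(R/P)$.

iii) If $z_t>a'$, then $\phi\le\delta/J$. In the event of probability $\phi$, we still have $F_\theta\ge P-d$ and $F_\tau\le P+J$. The expected increment is therefore at least $\gamma'$.

Lemma 3 gives $z_t\to\infty$ almost surely. In particular, $s_t<\Delta$ only finitely often. *Q.E.D.*

**Proof of Proposition 3:** The minimum defining $m$ exists, because the ratio is continuous on $(0,\sigma)$ and diverges at both ends. The maximum of $h$ is attained at $b=P-L$, which gives the formula for $v$.

i) *Upper bound.* Use the policy from the preceding proof. By (5), and because the raffle has $B=0$, we have $\mathbb E_tB_t\le b+\varepsilon\delta$ in every generation. Lemma 3 then gives, as $s_0\to0$,
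$$\mathbb E\sum_{t<N}(1+\beta B_t)\le\frac{1+\beta(b+\varepsilon\delta)}{\gamma(b,\varepsilon)}\Big(\log\frac1{s_0}+O(1)\Big).$$
Take the minimizing $b$ and divide by $\log(1/s_0)$. Let $s_0\to0$ and then $\varepsilon\to0$. The upper limit is at most $m$.

ii) *A bound for one generation.* Put $w=S-\sigma>0$. Every feasible scheme has $W\in[w,T]$ and $P-B\in[w,P]$. Choose $\bar s\in(0,s^*]$ with $2A\bar s/w\le(1-\bar s)d/P$.

Consider any feasible scheme at a share $s<\bar s$, and now write $b=\mathbb EB$. By Lemma 1,
$$\mathbb EF_\theta=\mathbb EW-(1-s)\mathbb E[F_\tau-F_\theta]\le P-b+Asq-(1-s)dq .$$
Jensen's inequality and the tangent to the logarithm at $P-b$ give
$$\mathbb E\log F_\theta\le\log(P-b)+\frac{Asq}{w}-\frac{(1-s)dq}{P}.$$

By concavity, $\log(P-B)\ge\log P-B/L$ for $B\in[0,\sigma]$, since equality holds at both endpoints. Moreover, $|\log W-\log(P-B)|\le|Y-P|/w$. Using Lemma 1 again,
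$$\mathbb E\log W\ge\log P-\frac bL-\frac{Asq}{w}.$$
Subtracting, and using the choice of $\bar s$, we obtain
$$\mathbb E\log\frac{F_\theta}{W}\le h(b)\le\frac{1+\beta b}{m}. \tag{6}$$

iii) *Lower bound.* Let $s_0<\bar s$ and take any policy with finite cost. Let $M\le N$ be the first time with $s_t\ge\bar s$. Then $\mathbb EM<\infty$.

We first control the paths on which $s_t$ becomes very small. Lemma 1 gives $\mathbb E_tF_\theta\le\mathbb E_tW\le T$. Hence $\mathbb E_ts_{t+1}\le\Lambda s_t$ with $\Lambda=T/w>1$, and $\Lambda^{-t}s_t$ is a nonnegative supermartingale. On $\{M>t\}$, optional stopping and Jensen's inequality give
$$s_t\ge\bar s\,\mathbb E_t\Lambda^{-(M-t)}\ge\bar s\,\Lambda^{-\mathbb E_t(M-t)}.$$
It follows that $\log s_{t\wedge M}$ is integrable and
$$\mathbb E\log s_{t\wedge M}\ge\log\bar s-\mathbb E(M-t)^+\log\Lambda .$$
The right side tends to $\log\bar s$ as $t\to\infty$.

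Summing (6) over the generations before $t\wedge M$ gives
$$\mathbb E\log s_{t\wedge M}-\log s_0\le\frac1m\,\mathbb E\sum_{j<N}(1+\beta B_j).$$
Letting $t\to\infty$ shows that $V(s_0)\ge m\log(\bar s/s_0)$. Together with i), this proves the proposition. *Q.E.D.*

**Proof of Proposition 4:** Let $\Gamma(b)=P\exp(-b/L)$. This is the geometric mean of a variable that equals $P-\sigma$ with probability $b/\sigma$ and $P$ otherwise. The concave function $P-b-\Gamma(b)$ is maximized at $b^*=L\log(P/L)\in(0,\sigma)$, where $\Gamma(b^*)=L$. Hence
$$P-b-\Gamma(b)\le P-b^*-L=Lv\qquad\text{for all }b\in[0,\sigma]. \tag{7}$$

(1) Choose $g$ with $d/2<g<\min\{d,Lv\}$. Modify the levy scheme as follows: take $b=b^*$, admit all applicants, charge the fee $\delta'=R-P+g$, and refund the fee revenue evenly to the whole population.

Applying changes expected utility by $\alpha-g>0$ for a $\theta$-type and by $d/2-g<0$ for a $\tau$-type, so the types segregate. The surplus consists of the levies alone and lies in $[0,\sigma]$. The average payoffs are
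$$F_\theta=P-g-b^*+s\delta',\qquad F_\tau=P+s\delta'-\sigma\mathbf 1\{\text{non-applicants pay}\}.$$
Both are bounded and bounded away from zero. As $s\to0$, by (7),
$$\mathbb E\log\frac{F_\theta}{F_\tau}\to\log\frac{L+Lv-g}{L}>0 .$$
This expectation is therefore bounded below by a positive constant on some interval $(0,\Delta')$ with $\Delta'<1$. Use the modified levy on that interval and the raffle elsewhere. This policy is segregating, and the proof of Proposition 2 applies with $\Delta'$ in place of $\Delta$.

(2) Put $\nu=(d/2-Lv)/2>0$. For $r>0$, define the power mean
$$\Gamma_r(b)=\Big[\Big(1-\frac b\sigma\Big)P^{-r}+\frac b\sigma(P-\sigma)^{-r}\Big]^{-1/r}.$$
As $r\downarrow0$, it increases to $\Gamma(b)$, uniformly on $[0,\sigma]$ by Dini's theorem. Fix $r$ with $\Gamma_r\ge\Gamma-\nu$. Put $\kappa=r/(1+r)$ and $\bar s=\nu/(R-P+d/2)\in(0,1)$.

Under segregation, $q=1/2$ and $Y=P+s(R-P)$. Let $s<\bar s$ and $b=\mathbb EB$. Lemma 1 and (7) give
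$$\mathbb EF_\theta\le P-b+s(R-P)-\frac{(1-s)d}2\le\Gamma(b)-\nu\le\Gamma_r(b).$$
Since $W\ge P-B$ and $(P-B)^{-r}$ is convex in $B\in[0,\sigma]$, we also have $\mathbb EW^{-r}\le\Gamma_r(b)^{-r}$. Because $r(1-\kappa)=\kappa$, Hölder's inequality yields
$$\mathbb E\big[(F_\theta/W)^\kappa\big]\le(\mathbb EF_\theta)^\kappa\,(\mathbb EW^{-r})^{1-\kappa}\le1 .$$
Thus $s_t^\kappa$, stopped at the first time with $s_t\ge\bar s$, is a nonnegative supermartingale. That time is finite with probability at most $(s_0/\bar s)^\kappa$, and it must be finite for $\theta$-type to dominate. *Q.E.D.*
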